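# Approximability of Least Inferable Policies for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that follows a stationary policy in a Markov decision process can hinder an observer by making the Cramér–Rao bound on the observer's total estimation error large. Karabag, Ornik, and Topcu minimize a convex proxy, the expected total information. With $m$ observed states and minimum information $I^*$, this makes the bound at least $m^2/I^*$. We show that, unless P = NP, no polynomial-time method improves this guarantee by a factor $1+\epsilon$, even when some policy exceeds it by an arbitrarily large constant factor. The hardness holds when every policy visits every observed state almost surely. It also holds when the visit probabilities are at least any fixed $\rho<1$ and the expected numbers of visits are bounded by a constant. The two restrictions together make the problem easier. If all visits are almost sure and each observed state has at most $H$ expected visits under every policy, we find a $(1-\epsilon)$-optimal policy in time $(mH)^{O(\log^4 m/\epsilon)}$ times a polynomial. Under the exponential time hypothesis, the dependence of this exponent on $\log H$ is essentially optimal, and polynomial time does not achieve ratio $m^{1-\epsilon}$ even for quasi-polynomial $H$.

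## I. Introduction

We consider an agent that must reach a target in a Markov decision process (MDP) while an observer records its transitions at $m$ of the states. The observer estimates the transition probabilities at those states, and the agent wants the total estimation error to be large.

Karabag, Ornik, and Topcu [1] introduced this problem. They note that the Cramér–Rao bound on the error is neither convex nor concave in the expected residence times, so they minimize the expected total information by convex optimization instead. If every policy visits every observed state almost surely, their policy forces an error of at least $m^2/I^*$, where $I^*$ is the minimum information. This leaves open how far that policy is from the best one, and whether another efficient method can do better.

We first show that the guarantee of [1] is the best that polynomial time allows, unless P = NP. An elementary argument places the optimal error between $m^2/I^*$ and $\kappa\, m^2/I^*$, where $\kappa$ depends on two parameters of the MDP. We prove that it is NP-hard to tell the upper end of this interval from $1+\epsilon$ times the lower end. Thus the minimum-information policy has the optimal approximation ratio for all fixed values of these parameters. Without bounds on the parameters, ratio $m$ is achievable and ratio $m^{1-\epsilon}$ is NP-hard.

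We then locate the source of the hardness in the class that [1] singles out, where all visits are almost sure. There the observed states are linearly ordered, and our reductions use exponentially large residence times. If the residence times are polynomially bounded, a reweighted version of the proxy gives a quasi-polynomial approximation scheme. No such scheme exists when the visit probabilities are only at least a fixed $\rho<1$, unless NP has quasi-polynomial algorithms.

The closest work is [1], and we know of no earlier approximability result for its error objective. Jain et al. [2] mask an MDP policy through the determinant of the Fisher information matrix, using nonconvex optimization. Fisher information is used for privacy in [3], and entropy for unpredictability in [4]. The hardness results in [5], [6] restrict the agent to deterministic policies or to mixtures of given policies, whereas ours allow all randomized stationary policies. Our label cover gadget follows the partition systems of Feige [7]; see [8] for their use with nonlinear coverage objectives. Our algorithm borrows the pattern of guessing and recursing from Chekuri and Pál [9], and our product construction is a self-improvement argument in the style of [10]. The new ingredients are an exact realization of arbitrary load vectors with almost sure visits, and a monotonicity property that limits how the parts of such an MDP interact.

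Section II gives background, and Section III states the problem. Section IV shows that the guarantee of [1] is optimal. Section V presents the approximation scheme and its limits, and Section VI concludes. The proofs are in Appendices A and B.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $|t|$ for the sum of the entries of a nonnegative vector $t$.

### A. Markov Decision Processes

An MDP $\mathcal M=(S,\mathcal A,\mathcal P,s_0)$ has finitely many states and actions, rational transition probabilities, and encoding length $|\mathcal M|$. All states are reachable from $s_0$. A *policy* always means a stationary randomized policy. Under a policy $\pi$, the transition probabilities are $\mathcal P^\pi_{s,q}$, and the *residence time* $x^\pi_s$ is the expected number of visits to $s$.

The observer watches a set $W$ of $m\ge2$ states. A policy is *admissible* if it reaches a set $C_{reach}$ of unobserved absorbing states with probability at least $\nu_{reach}$.

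An *end component* is a set of states, with nonempty sets of actions, that is strongly connected and cannot be left under those actions. We adopt [1, Assumption 1]: no action leaves a maximal end component of unobserved states. The union of these components is $C_{end}\supseteq C_{reach}$, and we stop a path when it enters $C_{end}$.

### B. Information and Estimation Error

Following [1], the transition information at $w\in W$, the expected information at $w$, and the expected total information are

$$\iota^\pi_w=\Big(1-\sum_q(\mathcal P^\pi_{w,q})^2\Big)^{-1},\qquad I_w(\pi)=x^\pi_w\,\iota^\pi_w,\qquad I(\pi)=\sum_{w\in W}I_w(\pi).$$

We set $I_w=0$ if $x_w=0$.

The vector of expected state-action residence times is called a *flow*. The quantity $I_w$ is a convex and positively homogeneous function of the flow at $w$ [1, proof of Proposition 3]. It is therefore subadditive.

Minimizing a nonnegative combination of the $I_w$ under the flow equations and the reachability constraint is a convex program. As in [1, Remark 4], we use that such programs can be solved to additive accuracy $\xi$ in time polynomial in their size and $\log(1/\xi)$.

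### C. Hardness Assumptions

A *label cover* instance is a bipartite graph $(U,U',E)$ with alphabets $\Sigma,\Sigma'$ and a map $\varphi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\varphi_e$ sends the label of $u$ to the label of $v$. We use two known results.

* **Label cover [11].** For each fixed $\zeta>0$, a 3SAT formula of size $n_0$ reduces in polynomial time to an instance of size $n_0^{1+o(1)}$ with constant alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\zeta$.
* **Independent set [12].** For each $\epsilon>0$, it is NP-hard to approximate the independence number $\mathrm{is}(G)$ of an $n$-vertex graph within a factor $n^{1-\epsilon}$.

The exponential time hypothesis (ETH) implies that 3SAT formulas of size $n_0$ cannot be decided in time $2^{o(n_0)}$ [13].

## III. Problem Statement

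A policy is *feasible* if it is admissible and $I(\pi)<\infty$. We assume that a feasible policy exists. Let $I_{\min}$ and $I_{\max}$ be the infimum and supremum of $I_w(\pi)$ over $w\in W$ and feasible $\pi$. We assume $I_{\min}>0$, which holds whenever the probabilities of reaching the observed states are bounded away from zero.

**Definition 1.** The *total error* of a feasible policy is
$$\mathcal E(\pi)=\sum_{w\in W}\frac1{I_w(\pi)}.$$
The MDP is *fully visited* if every policy reaches every observed state with probability one. Its *horizon* is $H=\sup_\pi\max_{w\in W}x^\pi_w$, where the supremum is over all policies.

For a fully visited MDP, $\mathcal E$ is exactly the sum of the Cramér–Rao bounds in [1, Proposition 4]. In general, those bounds carry a factor $\Pr^\pi(Reach[w])^2$. If all these probabilities are at least $\rho$, their sum lies between $\rho^2\mathcal E$ and $\mathcal E$. The total error is also the total asymptotic variance of the sample mean estimator from many independent paths (compare [14]).

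**Problem 1 (Synthesis of Maximum-Error Policies).** Given $\mathcal M$, $W$, $C_{reach}$, and $\nu_{reach}$, find a feasible policy whose total error is close to $\mathcal E^*=\sup_{\pi\text{ feasible}}\mathcal E(\pi)$.

An algorithm has *ratio* $R$ if it returns a feasible policy with $\mathcal E(\pi)\ge\mathcal E^*/R$. The method of [1] returns a *minimum-information policy* $\pi^I$, that is, a feasible policy that attains $I^*=\inf_{\pi\text{ feasible}} I(\pi)$.

## IV. Optimality of Minimum-Information Policies

We measure an instance by
$$\gamma=\frac{I^*}{m\,I_{\min}},\qquad \Delta=\frac{I_{\max}}{I_{\min}}\in[1,\infty],\qquad \kappa=\gamma\Big(1-\frac{\gamma-1}{\Delta}\Big).$$

**Proposition 1.** *We have*
$$\frac{m^2}{I^*}\le\mathcal E(\pi^I)\le\mathcal E^*\le\kappa\,\frac{m^2}{I^*}.\tag{1}$$
*Hence $\pi^I$ has ratio $\kappa$. Moreover, ratio $m$ is achieved, up to arbitrarily small numerical error, by solving $m$ convex programs.*

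The first inequality is the argument of [1, Corollary 5]. The last is the chord argument behind Kantorovich's classical inequality. Note that $\kappa\le\gamma$, and that $\kappa\le(1+\Delta)^2/(4\Delta)$ for finite $\Delta$.

To show that nothing better is possible, we need MDPs with prescribed residence times.

**Definition 2.** A *load table* consists of a finite set $U$, a finite set $\Sigma_u$ of options for each $u\in U$, an integer $B\ge2$, and rational numbers $A_{u,\sigma,j}\in[1,B]$ for $u\in U$, $\sigma\in\Sigma_u$, and $j\in[m]$. A *choice* $p$ assigns to each $u$ a distribution $p_u$ on $\Sigma_u$. Its *loads* are
$$\alpha_j(p)=\frac1{|U|}\sum_{u,\sigma}p_{u,\sigma}A_{u,\sigma,j}.$$

**Lemma 2.** *From a load table one can construct in polynomial time a chain MDP, with scale $L=B^m$, and a hub MDP, with any prescribed integer scale $L\ge1$. In both MDPs the policies are the choices $p$, all of them are feasible for $\nu_{reach}=1$, and the observed states $w_1,\dots,w_m$ satisfy*
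$$x_{w_j}=L\,\alpha_j(p),\qquad I_{w_j}=2L\,\alpha_j(p).$$
*The chain MDP is fully visited. In the hub MDP, every policy reaches each observed state with probability at least $L/(L+1)$.*

**Example 1.** Let $m=2$, and let $U$ have one element whose two options have load vectors $(M,M)$ and $(1,2M)$, for a positive integer $M$. In the chain MDP, the unique minimum-information policy takes the first option. The second option has a total error more than $M/2$ times as large. Thus $\pi^I$ can be arbitrarily far from optimal in a fully visited MDP with two observed states.

The next theorem shows that, despite this example, the worst-case guarantee cannot be improved.

**Theorem 3.** *Fix rational numbers $1<\gamma<\Delta$, a number $\epsilon>0$ with $1+\epsilon<\kappa$, and $\rho<1$. Among MDPs with parameters $\gamma$ and $\Delta$, it is NP-hard to distinguish*
$$\mathcal E^*=\kappa\,\frac{m^2}{I^*}\qquad\text{from}\qquad\mathcal E^*\le(1+\epsilon)\,\frac{m^2}{I^*}.$$
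*This holds in each of the following classes:*

*(a) fully visited MDPs;*

*(b) MDPs in which every policy reaches each observed state with probability at least $\rho$, and $H$ is bounded by a constant that depends only on $\rho$ and $\Delta$.*

The total error of a given rational policy can be evaluated in polynomial time. So, unless P = NP, no polynomial-time algorithm has a ratio below $\kappa$ by a fixed amount.

Taking $\Delta=2\gamma$ gives $\kappa=(\gamma+1)/2$, which can be arbitrarily large. Hence, for every constant $C$, it is NP-hard to find a policy with error above $(1+\epsilon)m^2/I^*$, even when one with error at least $Cm^2/I^*$ is promised to exist.

The second guarantee in Proposition 1 is also essentially optimal.

**Theorem 4.** *For every $\epsilon>0$, it is NP-hard to achieve ratio $m^{1-\epsilon}$ for fully visited MDPs. For every fixed $\rho<1$, the same holds for MDPs with $H=O(m^2)$ in which every policy reaches each observed state with probability at least $\rho$.*

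**Remark 1.** The lower bounds for fully visited MDPs also apply to an actual estimator. In a chain MDP, the observer sees fair coin flips at $w$, and their outcomes do not affect the number $n_w$ of observations. With $N\ge2$ paths, the sample mean has mean squared error $\frac12\mathbb E[1/n_w]$. The variable $n_w$ is a sum of $N$ geometric variables with mean $x_w$, so $\mathbb E[(N-1)/(n_w-1)]=1/x_w$ [15]. Together with Jensen's inequality, this puts the total mean squared error between $\mathcal E/N$ and $\mathcal E/(N-1)$.

**Remark 2.** One may replace each of these coins by two deterministic actions, so that the observer estimates the agent's own action probabilities. The uniform choice is then optimal for both objectives. The values $I^*$, $\gamma$, and $\mathcal E^*$ do not change, although $\Delta$ becomes infinite.

## V. Synthesis for Fully Visited MDPs

In this section the MDP is fully visited and $H<\infty$. We show that the two restrictions in Theorem 3 together admit an approximation scheme.

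For $a>0$, we have $1/a=\max_{t\ge0}(2t-t^2a)$. Therefore
$$\mathcal E^*=\sup_{t\ge0}\Big(2|t|-\inf_{\pi\text{ feasible}}\sum_{j}t_j^2I_{w_j}(\pi)\Big).\tag{2}$$
With the right weights, the convex proxy of [1] is exact. The difficulty is to find those weights.

**Lemma 5.** *Every policy reaches $C_{end}$ almost surely from every state. The observed states can be ordered as $w_1,\dots,w_m$ with the following property. For $i\le j$, a path from $s_0$ or from $w_i$ cannot reach $C_{end}$, or any $w_l$ with $l>j$, without first visiting $w_j$.*

For $l\in[m]$, *pass* $l$ starts at $w_l$ and ends on the first arrival at $w_{l+1}$, where $w_{m+1}$ stands for $C_{end}$. A pass may fall back to earlier observed states many times.

Let $F_l$ be the set of flows of pass $l$ for which every $I_{w_j}$ is finite. For $l=m$, we also impose the reachability constraint. Define
$$V_l(t)=\inf_{f\in F_l}\sum_{j\le l}t_j^2I_{w_j}(f).$$
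This is the value of a convex program. It depends only on $t_1,\dots,t_l$ and is nondecreasing in each of them.

**Lemma 6.** *(i) The infimum in (2) equals $\sum_lV_l(t)$.*

*(ii) For all $k<l$, $t\ge0$, and $\xi>0$, there are numbers $0\le\eta_1\le\dots\le\eta_k\le H$ such that every $t'\ge0$ with $t'_j=t_j$ for $j>k$ satisfies*
$$V_l(t')\le V_l(t)+\sum_{i\le k}\eta_i\big(V_i(t')-V_i(t)\big)+\xi.$$

Part (ii) says that the effect of early weights on later passes is controlled by a *monotone* vector. After rounding, there are few such vectors, so we can try all of them.

Algorithm 1 chooses weights on an interval $K\subseteq[m]$, given the weights $t$ that precede $K$ and a nondecreasing vector $\lambda\in[1,\infty)^K$. The weights come from a finite grid $\mathcal T$ containing $0$, and $\delta\in(0,1)$ is a rounding parameter. For $\tau\in\mathcal T^K$, write $V(\tau)=(V_l(t,\tau))_{l\in K}$. The *score* of $\tau$ is $2|\tau|-\langle\lambda,V(\tau)\rangle$.

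> **Algorithm 1:** $\mathrm{Select}(K,t,\lambda)$
>
> 1. If $|K|=1$, return the point of $\mathcal T$ with the largest score.
> 2. Split $K$ into a left half $K_1$ and a right half $K_2$.
> 3. For each nondecreasing vector $\hat\mu$ on $K_1$ whose entries are powers of $1+\delta$ in $[1,\,4mH\max\lambda]$, compute $\hat\tau_1=\mathrm{Select}(K_1,t,\hat\mu)$ and then $\hat\tau_2=\mathrm{Select}(K_2,(t,\hat\tau_1),\lambda|_{K_2})$.
> 4. Return the candidate $(\hat\tau_1,\hat\tau_2)$ with the largest score.

**Theorem 7.** *Given a fully visited MDP with horizon at most $H$ and $\epsilon\in(0,1)$, one can compute a feasible policy with $\mathcal E(\pi)\ge(1-\epsilon)\mathcal E^*$ in time*
$$(mH)^{O(\log^4m/\epsilon)}\,\mathrm{poly}(|\mathcal M|).$$

The running time is quasi-polynomial whenever $H$ is. Thus Theorem 3(b) holds for every $\rho<1$ but fails at $\rho=1$, unless NP has quasi-polynomial algorithms.

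The last theorem limits improvements of Theorem 7.

**Theorem 8.** *Assume ETH, and consider fully visited MDPs.*

*(i) For any constants $C\ge1$ and $\delta\in(0,1)$, no algorithm achieves ratio $C$ in time $\exp\big((\log H)^{1-\delta}\log^{O(1)}m\big)\,\mathrm{poly}(|\mathcal M|)$.*

*(ii) For every $\epsilon>0$, there is a constant $c$ such that no polynomial-time algorithm achieves ratio $m^{1-\epsilon}$ on the instances with $\log H\le\log^cm$.*

On the instances in (ii), quasi-polynomial time gives a nearly optimal policy, while polynomial time gives essentially nothing beyond the ratio $m$ of Proposition 1.

## VI. Conclusion

The minimum-information policy can be far from the policy that maximizes the total error. Nevertheless, its guarantee is the best that polynomial time allows, unless P = NP. Almost sure visits do not remove this obstacle, and neither does a short horizon. Together they permit a quasi-polynomial approximation scheme that uses only weighted versions of the convex program of [1].

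We have not determined whether fully visited MDPs with a polynomial horizon admit a polynomial-time approximation scheme. The power of $\log m$ in Theorem 7 is also not shown to be optimal.

## References

[1] M. O. Karabag, M. Ornik, and U. Topcu. Least inferable policies for Markov decision processes. arXiv:1809.06482, 2018.

[2] S. Jain, V. Krishnamurthy, M. Rangaswamy, B. Kang, and S. Gogineni. Fisher information approach for masking the sensing plan: Applications in multifunction radars. arXiv:2403.15966, 2024.

[3] F. Farokhi and H. Sandberg. Ensuring privacy with constrained additive noise by minimizing Fisher information. arXiv:1808.09565, 2018.

[4] Y. Savas, M. Ornik, M. Cubuktepe, and U. Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. arXiv:1807.03223, 2018.

[5] F. Delgrange, J.-P. Katoen, T. Quatmann, and M. Randour. Simple strategies in multi-objective MDPs. arXiv:1910.11024, 2019.

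[6] E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.

[7] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[8] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970, 2020.

[9] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *IEEE Symposium on Foundations of Computer Science*, 2005.

[10] D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18, 1997.

[11] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

[12] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 2007.

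[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[14] T. W. Anderson and L. A. Goodman. Statistical inference about Markov chains. *Annals of Mathematical Statistics*, 28(1), 1957.

[15] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 33(3), 1945.

## Appendix A: Proofs for Section IV

**Proof of Proposition 1.** The Cauchy–Schwarz inequality gives $\mathcal E(\pi)I(\pi)\ge m^2$, and hence the first inequality in (1). For $a\in[I_{\min},I_{\max}]$, convexity of $1/a$ gives
$$\frac1a\le\frac1{I_{\min}}\Big(1-\frac{a/I_{\min}-1}{\Delta}\Big).$$
Summing over $W$ and using $I(\pi)\ge I^*$, we obtain
$$\mathcal E(\pi)\le\frac m{I_{\min}}\Big(1-\frac{\gamma-1}{\Delta}\Big)=\kappa\,\frac{m^2}{I^*}.$$

For the last statement, minimize each $I_w$ separately over the feasible policies and keep the best of the $m$ results. Its total error is at least $1/I_{\min}$, up to numerical error, while $\mathcal E^*\le m/I_{\min}$. ∎

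**Proof of Lemma 2.** Both MDPs have observed states $w_j$ and unobserved states $y_j,y_j'$ for $j\in[m]$. They also have an unobserved hub $s_{hub}$, an absorbing target $s_{goal}$, and one unobserved state for each $u\in U$. The actions at $u$ are its options. Every other state has one action.

From $w_j$, the path moves to $y_j$ or $y_j'$ with probability $1/2$ each, so $\iota_{w_j}=2$. From the hub, it moves to $s_{goal}$ with probability $1/(T+1)$, and otherwise to a uniformly random $u\in U$. From $u$ under option $\sigma$, it jumps to $w_j$ with probability $d_{u,\sigma,j}/T$, and returns to the hub with the remaining probability. We specify $T$ and $d$ below.

In both constructions, every jump leads back to the hub almost surely. Hence every policy reaches $s_{goal}$ almost surely, the only end component is $\{s_{goal}\}$, and each $u$ has residence time $T/|U|$. The expected number of jumps to $w_j$ is therefore
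$$\frac1{|U|}\sum_{u,\sigma}p_{u,\sigma}\,d_{u,\sigma,j}.\tag{3}$$

*Hub MDP.* The initial state is the hub, and $y_j,y_j'$ return to the hub. Put $d_{u,\sigma,j}=LA_{u,\sigma,j}$ and $T=LmB$. By (3), $x_{w_j}=L\alpha_j$.

Each visit to the hub starts an independent round. The round ends the path with probability $1/(T+1)$ and visits $w_j$ with probability $x_{w_j}/(T+1)$. So $w_j$ is reached with probability $x_{w_j}/(1+x_{w_j})\ge L/(L+1)$.

*Chain MDP.* The initial state is $w_1$. From $y_j$ and $y_j'$, the path advances to $w_{j+1}$ (to the hub if $j=m$) with probability $B^{j-m}$, and otherwise returns to $w_j$. This MDP is fully visited. Put $T=B^{m+1}$, $A_{u,\sigma,0}=1$, and
$$d_{u,\sigma,j}=B^jA_{u,\sigma,j}-B^{j-1}A_{u,\sigma,j-1}.$$
These numbers are nonnegative because $A\in[1,B]$. Their sum over $j$ is $B^mA_{u,\sigma,m}-1\le T$.

The path enters the block $\{w_j,y_j,y_j'\}$ once on its initial run, and once more for each jump to some $w_i$ with $i\le j$. By (3), with $\alpha_0=1$, the expected number of entries is
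$$1+\sum_{i\le j}\big(B^i\alpha_i-B^{i-1}\alpha_{i-1}\big)=B^j\alpha_j.$$
Each entry yields $B^{m-j}$ visits to $w_j$ in expectation. Thus $x_{w_j}=B^m\alpha_j$. All transition probabilities have polynomially many bits. ∎

**Proof of Theorem 3.** Take a label cover instance with $\zeta=\epsilon/\Delta^2$. Write $\beta=(\gamma-1)/(\Delta-1)$ as a fraction $k/n$. Let $Z=[n]^{\Sigma'}$, and let $\chi_b(z)$ be the indicator of $z_b\le k$. For uniform $z\in Z$, the variables $\chi_b(z)$ with $b\in\Sigma'$ are independent Bernoulli variables with mean $\beta$. The size of $Z$ is constant.

We form a load table on the left vertices $U$, with option set $\Sigma$. Its $m=|E||Z|$ coordinates are the pairs $(e,z)$. If $v$ is the right endpoint of $e$, put
$$A_{u,\sigma,(e,z)}=1+(\Delta-1)\frac{|U|}{\deg v}\sum_{e'\text{ joining }u\text{ and }v}\chi_{\varphi_{e'}(\sigma)}(z).$$
We may take $B=\lceil\Delta|U|\rceil$.

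For a choice $p$, let $q_v$ be the distribution of $\varphi_{e'}(\sigma)$ when $e'=(u,v)$ is a uniform edge at $v$ and $\sigma$ is drawn from $p_u$. Then
$$\alpha_{(e,z)}=1+(\Delta-1)\sum_bq_{v,b}\,\chi_b(z).\tag{4}$$
For every $p$, the loads lie in $[1,\Delta]$, attain both endpoints, and have average $\gamma$.

Apply Lemma 2. Either MDP has $I_{\min}=2L$, $I_{\max}=2L\Delta$, and $I^*=2Lm\gamma$, so it has the required parameters. Moreover,
$$\frac{\mathcal E(p)}{m^2/I^*}=\operatorname*{avg}_{(e,z)}\frac{\gamma}{\alpha_{(e,z)}}.\tag{5}$$

Suppose that a labeling satisfies all edges, and let $p$ choose its left labels. Then each $q_v$ is a point mass. By (4), a fraction $\beta$ of the loads equal $\Delta$, and the others equal $1$. So (5) equals $\gamma(1-\beta+\beta/\Delta)=\kappa$, which is the maximum by Proposition 1.

Suppose instead that every labeling satisfies at most a fraction $\zeta$ of the edges, and fix any $p$. Draw the left labels from $p$, and give each $v$ a label that maximizes $q_{v,b}$. The expected fraction of satisfied edges is $\operatorname{avg}_e\max_bq_{v,b}$, so this average is at most $\zeta$. By (4) and independence,
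$$\operatorname{avg}(\alpha-\gamma)^2=(\Delta-1)^2\beta(1-\beta)\operatorname*{avg}_e\sum_bq_{v,b}^2\le\Delta^2\zeta=\epsilon.$$
Now average the identity
$$\frac\gamma\alpha=1-\frac{\alpha-\gamma}\gamma+\frac{(\alpha-\gamma)^2}{\alpha\gamma}.$$
The middle term averages to zero, and $\alpha\gamma\ge1$. Hence (5) is at most $1+\epsilon$.

The chain MDP proves (a). The hub MDP with $L/(L+1)\ge\rho$ has $H=L\Delta$ and proves (b). ∎

**Proof of Theorem 4.** Let $G$ be a graph on $[m]$ with a nonempty edge set $E$. Take $U=E$, and let the options of an edge be its two endpoints. Put $A_{e,v,j}=1+2m|E|$ if $j=v$, and $A_{e,v,j}=1$ otherwise. Then $\alpha_j=1+2m\,r_j$, where $r_j=\sum_{e\ni j}p_{e,j}$. Let $\Phi=\max_p\sum_j1/\alpha_j$.

If every edge chooses an endpoint outside a maximum independent set, then the vertices of that set have load $1$. Conversely, for any $p$, the vertices with $r_j<1/2$ form an independent set, and all other vertices contribute less than $1$ in total. Hence
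$$\mathrm{is}(G)\le\Phi\le\mathrm{is}(G)+1\le2\,\mathrm{is}(G).\tag{6}$$

Both MDPs of Lemma 2 have $\mathcal E^*=\Phi/(2L)$. An algorithm with ratio $m^{1-\epsilon}$ therefore approximates $\mathrm{is}(G)$ within $2m^{1-\epsilon}$, which is NP-hard. The hub MDP with a constant $L$ satisfying $L/(L+1)\ge\rho$ has $H\le L(1+2m^2)$. ∎

## Appendix B: Proofs for Section V

**Proof of Lemma 5.** Suppose that some policy has a recurrent class outside $C_{end}$. This class is an end component, so it contains an observed state $w$; otherwise it would lie in $C_{end}$. Since $w$ is reached almost surely, $x_w=\infty$. This contradicts $H<\infty$ and proves the first statement.

Every finite path from $s_0$ to $C_{end}$ has positive probability under the uniform policy, so it contains all of $W$. Fix a simple such path, and number the observed states in their order along it.

Suppose that a path from $s_0$, or from some $w_i$ with $i<j$, reaches $C_{end}$ or some $w_l$ with $l>j$ while avoiding $w_j$. Extend it by the corresponding prefix and suffix of the fixed path. The result leads from $s_0$ to $C_{end}$ and avoids $w_j$, a contradiction. The case $i=j$ is trivial. ∎

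**Proof of Lemma 6.** By Lemma 5, all states outside $C_{end}$ are transient under every policy. So the flow equations of a fixed policy have a unique solution. Consequently, each nonnegative solution of the flow equations, for a pass or for the whole path, is the flow of the policy obtained by normalizing it at each state. The sets $F_l$ are nonempty because a feasible policy exists.

We also use that $I_w$ is additive over the pieces of a path generated by one policy, since $\iota_w$ is then fixed.

(i) The path of a feasible policy consists of an initial part without observed states, followed by passes $1,\dots,m$. Only pass $m$ enters $C_{end}$, so it satisfies the reachability constraint. Hence the weighted information is at least $\sum_lV_l(t)$.

Conversely, add any flows $f_l\in F_l$, one for each $l$, to a flow from $s_0$ to $w_1$. The sum is the flow of a feasible policy. By subadditivity, its weighted information is at most the sum of the weighted informations of the $f_l$.

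(ii) Take a policy whose pass $l$ has a flow $f\in F_l$ with cost at most $V_l(t)+\xi$. Within this pass, a *climb* begins whenever the path is at some $w_i$ with $i\le k$ and is not already in a climb. The climb ends at the next visit to $w_{k+1}$. By Lemma 5, a climb from $w_i$ consists of passes $i,\dots,k$, and it ends before pass $l$ does.

Let $\eta_i$ be the expected number of climbs that begin in $\{w_1,\dots,w_i\}$. These numbers are nondecreasing. Each climb ends with a visit to $w_{k+1}$, and pass $l$ occurs almost surely as part of the whole path. Thus $\eta_k\le H$.

By the strong Markov property,
$$f=f^{out}+\sum_{i\le k}\eta_if_i,$$
where $f^{out}$ is the flow outside the climbs and $f_i$ is the flow of pass $i$ under the same policy. We have $f_i\in F_i$ whenever $\eta_i>0$. The flow $f^{out}$ vanishes at $w_1,\dots,w_k$, so it has the same cost $c$ under $t$ and $t'$. Additivity gives
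$$c+\sum_{i\le k}\eta_iV_i(t)\le V_l(t)+\xi.$$

Now replace each $f_i$ by an arbitrary $f_i'\in F_i$. Both flows carry one unit from $w_i$ to $w_{i+1}$, and neither enters $C_{end}$ or $w_{l+1}$. So the new sum belongs to $F_l$. Subadditivity, followed by the infimum over the $f_i'$, gives
$$V_l(t')\le c+\sum_{i\le k}\eta_iV_i(t').$$
The two inequalities prove (ii). ∎

**Proof of Theorem 7.** We may assume that $1/\epsilon$ is an integer. Set
$$h=\lceil\log_2m\rceil,\qquad\delta=\frac{\epsilon}{8h},\qquad\theta=\frac1{1+\delta}.$$
Compute a feasible policy $\pi^0$ by the program of [1], and put $\mathcal E_0=m^2/I(\pi^0)$. Then $\mathcal E_0\le\mathcal E^*$, and $\mathcal E_0$ has polynomially many bits.

Let $\mathcal T$ consist of $0$ and the powers $\theta^i$, $i\ge0$, that are at least $\delta\mathcal E_0/m$. We evaluate all scores to additive accuracy $\xi=\epsilon\mathcal E_0/(22m)$, so each maximization loses at most $2\xi$.

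*Guarantee of the recursion.* Let $e_0=2\xi$ and $e_d=2e_{d-1}+3\xi$, so that $e_d\le5\cdot2^d\xi$. We claim that if $|K|\le2^d$, then the output $\hat\tau$ of $\mathrm{Select}(K,t,\lambda)$ satisfies
$$\langle\lambda,V(\hat\tau)-V(\tau)\rangle\le2|\hat\tau|-2\theta^d|\tau|+e_d\qquad\text{for all }\tau\in\mathcal T^K.\tag{7}$$

This is immediate for $|K|=1$. Otherwise, fix $\tau=(\tau_1,\tau_2)$. For each $l\in K_2$, apply Lemma 6(ii) at the weights $(t,\tau)$, with $k=\max K_1$ and slack $\xi/|\lambda|$. Call the resulting vector $\eta^{(l)}$, and put
$$\mu_i=\lambda_i+\sum_{l\in K_2}\lambda_l\,\eta^{(l)}_i,\qquad i\in K_1.$$
Changing $\tau_1$ does not affect the values $V_i$ that precede $K$. Hence every $\tau_1'\in\mathcal T^{K_1}$ satisfies
$$\langle\lambda,V(\tau_1',\tau_2)-V(\tau_1,\tau_2)\rangle\le\langle\mu,V(\tau_1')-V(\tau_1)\rangle+\xi.\tag{8}$$

The vector $\mu$ is nondecreasing, with entries in $[1,(1+mH)\max\lambda]$. Round each entry up to a power of $1+\delta$. The resulting vector $\hat\mu$ is tried in Step 3. Let $(\hat\tau_1,\hat\tau_2)$ be its candidate.

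On $K_1$, write $D(\cdot)=V(\cdot)-V(0)$, which is nonnegative, and let
$$X=2|\hat\tau_1|-\langle\hat\mu,D(\hat\tau_1)\rangle+e_{d-1}.$$
The induction hypothesis with comparison vector $0$ gives $X\ge0$. With comparison vector $\tau_1$, it gives
$$X\ge2\theta^{d-1}|\tau_1|-(1+\delta)\langle\mu,D(\tau_1)\rangle.$$
Since $\mu\le\hat\mu$ and $X\ge\theta X$, we obtain
$$2|\hat\tau_1|-\langle\mu,D(\hat\tau_1)\rangle+e_{d-1}\ge\theta X\ge2\theta^d|\tau_1|-\langle\mu,D(\tau_1)\rangle.$$
Equivalently,
$$\langle\mu,V(\hat\tau_1)-V(\tau_1)\rangle\le2|\hat\tau_1|-2\theta^d|\tau_1|+e_{d-1}.\tag{9}$$

The induction hypothesis on $K_2$, with comparison vector $\tau_2$, gives
$$\langle\lambda,V(\hat\tau_1,\hat\tau_2)-V(\hat\tau_1,\tau_2)\rangle\le2|\hat\tau_2|-2\theta^{d-1}|\tau_2|+e_{d-1}.\tag{10}$$

Add (8) with $\tau_1'=\hat\tau_1$, (9), and (10). This proves (7) for the candidate, with error term $2e_{d-1}+\xi$. The returned vector has a score at most $2\xi$ lower, which proves the claim.

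*The policy.* Let $\hat t$ be the output for $K=[m]$ and $\lambda\equiv1$. Return a feasible policy $\hat\pi$ that minimizes $\sum_j\hat t_j^2I_{w_j}$ to accuracy $\xi$. By Lemma 6(i) and the inequality $1/a\ge2t-t^2a$,
$$\mathcal E(\hat\pi)\ge2|\hat t|-\sum_lV_l(\hat t)-\xi.$$

Let $\pi$ be any feasible policy. Full visitation gives $I_{w_j}(\pi)\ge1$. Let $\tau_j$ be the largest grid point that is at most $1/I_{w_j}(\pi)$. Then
$$|\tau|\ge\theta\,\mathcal E(\pi)-\delta\mathcal E_0,\qquad\sum_lV_l(\tau)\le\sum_j\tau_j^2I_{w_j}(\pi)\le|\tau|.$$
Apply (7) with $d=h$, use $e_h\le10m\xi$, and take the supremum over $\pi$. This gives
$$\mathcal E(\hat\pi)\ge(2\theta^h-1)(\theta-\delta)\,\mathcal E^*-11m\xi\ge(1-2h\delta)(1-2\delta)\,\mathcal E^*-\frac\epsilon2\,\mathcal E^*\ge(1-\epsilon)\,\mathcal E^*.$$

*Running time.* All multipliers are at most $(4mH)^h$. So they range over $Q=O(\delta^{-1}h\log(mH))$ powers of $1+\delta$. A nondecreasing vector is determined by how often each power occurs, so Step 3 tries at most $(m+1)^Q$ vectors.

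The recursion has depth $h$. The number of calls is therefore
$$O\big((2(m+1)^Q)^h\big)=(mH)^{O(\log^4m/\epsilon)}.$$
The grid size and all bit lengths are polynomial in $|\mathcal M|$, $\log H$, and $1/\epsilon$. Each score requires at most $m$ convex programs. The stated bound follows. ∎

**Proof of Theorem 8.** (i) Use the chain MDP from the proof of Theorem 3, with $\epsilon=1$ and $\kappa>2C$. A formula of size $n_0$ gives
$$m=n_0^{1+o(1)},\qquad\log H\le(m+1)\log B=n_0^{1+o(1)},\qquad|\mathcal M|=n_0^{O(1)}.$$
An algorithm with ratio $C$ distinguishes the two cases of Theorem 3. With the stated running time, it would decide 3SAT in time $\exp\big(n_0^{1-\delta+o(1)}\big)$, contrary to ETH.

(ii) Let $G$ have $n$ vertices, and let $\mathcal M_1$ be its chain MDP from the proof of Theorem 4, with $B=O(n^3)$. Obtain $\mathcal M_{k+1}$ from $\mathcal M_1$ by replacing each $w_j$ with a separate copy of $\mathcal M_k$. Transitions into $w_j$ now lead to the initial state of that copy. The target of the copy is no longer absorbing: it stays unobserved and takes over the outgoing transitions of $w_j$.

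Every run of a copy ends almost surely. Hence copy $j$ is run $x_{w_j}$ times in expectation, where $x_{w_j}$ is determined by the outer policy. The residence time of an observed state in that copy is $x_{w_j}$ times its residence time in one run. The policies of the copies and the outer policy can be chosen independently. By induction,
$$2\,\mathcal E^*(\mathcal M_k)=(\Phi/B^n)^k.$$
Moreover, $\mathcal M_k$ is fully visited, has $m=n^k$ observed states and size $n^k\,\mathrm{poly}(n)$, and satisfies $H\le B^{(n+1)k}$.

An algorithm with ratio $m^{1-\epsilon}$ on $\mathcal M_k$ approximates $\Phi$ within $n^{1-\epsilon}$. By (6), it approximates $\mathrm{is}(G)$ within $2n^{1-\epsilon}$, which is at most $n^{1-\epsilon/2}$ for large $n$.

The reduction of [12] for this factor maps formulas of size $n_0$ to graphs with $n\le n_0^b$ vertices, for a constant $b$ that depends on $\epsilon$. Choose $k=\lceil n^{1/(2b)}\rceil$. Then $n\le(\log m)^{2b}$ for large $n$, and
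$$\log H=O(kn\log n)=O(n\log m)\le(\log m)^{2b+2}.$$
On the other hand, $|\mathcal M_k|=2^{O(\sqrt{n_0}\log n_0)}$. A polynomial-time algorithm would therefore decide 3SAT in time $2^{o(n_0)}$, contrary to ETH. This proves (ii) with $c=2b+2$. ∎
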